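# Verification under Weak Memory with Infinite Data and Unordered Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state reachability for programs with finitely many threads that share natural or real numbers, copy them, and compare them by equality, order and gap constraints. Abdulla, Atig, Furbach and Garg proved the problem undecidable under total store ordering (TSO), and regained decidability by bounding context switches. We trace the undecidability to the ordering of loads. It holds in every memory model that admits the executions of TSO and guarantees read-read coherence.

We then relax TSO in one respect: a load of an infinite-domain variable is no longer ordered before later loads. Reachability in this over-approximation of TSO is decidable, with no bound on contexts or buffers. It is $\mathbf F_{\omega^\omega}$-complete for (dis)equality and $\mathbf F_{\omega^{\omega^\omega}}$-complete once order is added. One load instruction that keeps its ordering restores undecidability. Reachability is also decidable under the OCaml memory model, where it is $\mathbf F_\omega$-complete and $\mathbf F_{\omega^\omega}$-complete, respectively.

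## 1 Introduction

Under Sequential Consistency (SC), a load returns the value most recently stored by any thread. Processors and programming languages promise less. The standard example is TSO, the model of x86, in which stores wait in unbounded FIFO buffers before they reach the memory. For finite data, reachability under TSO is nevertheless decidable [7]. A reader cannot tell whether it has missed a store, so the buffers behave like lossy channels.

Many concurrent algorithms also use unbounded data, such as tickets, timestamps and identifiers. If these are only copied and compared, verification under SC remains decidable. Abdulla, Atig, Furbach and Garg [4] combined the two sources of infinity. They showed that reachability under TSO becomes undecidable, and that its restriction to a bounded number of contexts is PSPACE-complete. A context bound serves to find bugs, but cannot establish safety of a protocol that runs forever. This leaves the question of whether a weak memory model can admit unrestricted verification over infinite data.

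In this paper, we show that it can. The guarantee to give up is *read-read coherence*: a thread that has loaded a value of a variable never afterwards loads an older one. We first prove that this guarantee gives undecidability in every model at least as weak as TSO.

We then introduce *TSO with unordered data loads* (uTSO). In this model, a load of an infinite-domain variable may be served after younger loads of the same thread. Stores, fences, atomic operations and all accesses to finite-domain variables keep their TSO semantics. Reachability under uTSO is decidable. Since uTSO admits every TSO behaviour, a program that is safe under uTSO is safe under TSO, although an error found under uTSO may be spurious. We also prove decidability for a deployed model without read-read coherence, that of OCaml [12].

The table summarizes the results. All concern programs with a finite set of threads and no arithmetic on data.

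| Memory model | $=,\neq$ | with order and gap constraints |
|---|---|---|
| read-read coherent, at least as weak as TSO | undecidable | undecidable |
| uTSO | $\mathbf F_{\omega^\omega}$-complete | $\mathbf F_{\omega^{\omega^\omega}}$-complete |
| OCaml | $\mathbf F_\omega$-complete | $\mathbf F_{\omega^\omega}$-complete |

In particular, uTSO with equality over an infinite domain has the same complexity as TSO over finite domains.

The difficulty with uTSO is that its configurations still contain unbounded sequences of data, and these are not well-quasi-ordered by embedding, even up to renaming. We describe each value by its *lifetime*: the finite-domain observations a thread can make before the value becomes unreadable. Comparing lifetimes gives a well-quasi-order on words whose letters are themselves tuples of words. The optimal upper bounds use a further fact, namely that all lifetimes in a configuration can be taken as prefixes of one word. The lower bound for ordered data uses the lifetime of each value as a counter.

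## 2 Related Work

The closest work is [4], from which we take the program model and the elimination of gap constraints. Its undecidability proof passes data through a relay thread and reduces from lossy channel systems with data [1]. We reuse the relay, and the idea from [1] of detecting losses by linking messages through data. Our proof uses no property of the memory except read-read coherence.

For finite data, reachability is decidable under TSO and PSO [7], under extensions with load-load reordering [8], and under strong and weak release/acquire [17]. It is undecidable under release/acquire, even without atomic updates [10]. The paper [11] develops a general approach based on bounded treewidth. Our snapshot presentation of TSO is a variant of those in [2,3,7], and resembles the potentials of [17]. The paper [16] weakens coherence to obtain sound abstractions of store buffers, but does not decide reachability over infinite data.

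The paper [5] treats parameterized TSO programs whose unbounded data types are local to threads. The paper [6] treats parameterized programs with shared infinite data under SC. We know of no earlier decidability result for weak memory that supports equality and order on shared data while leaving contexts, buffers and the communication pattern unrestricted.

Our OCaml bounds use ideas from data nets [18] and history-register automata [14], where sets of names act as counters. The ordinal analysis for uTSO extends the method of residuals of [21].

## 3 Total Store Order with Unordered Loads

An *embedding* of a word $u$ into a word $u'$ is a strictly increasing, letter-preserving map on positions. We write $u\sqsubseteq u'$ if one exists. The data domain $\mathtt D$ is $\mathbb N$ or $\mathbb R$. Guards use a set of relations $\mathsf{Rl}\subseteq\{=,\neq,<,\le,<_n,\le_n\mid n\in\mathbb N\}$, where $d<_n e$ means $d+n<e$ and $d\le_n e$ means $d+n\le e$.

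**Programs.** A program has a finite set $\mathcal T$ of threads and a finite set $\mathcal X$ of shared *data variables* over $\mathtt D$. A thread is a finite automaton with private registers over $\mathtt D$. Its transitions carry the following operations:

- a copy $r_1:=r_2$, an arbitrary choice $r:=\circledast$, or a guard $\mathsf{rl}(r_1,r_2)$ with $\mathsf{rl}\in\mathsf{Rl}$;
- a load $\mathsf{rd}(x,r)$, a store $\mathsf{wt}(x,r)$, or a fence;
- an atomic read-write $\mathsf{arw}(x,r_1,r_2)$, which requires $x=r_1$ and sets $x$ to $r_2$.

Registers and data variables start at $0$, so an unassigned register provides this constant. A program may also declare *flags*. These are shared variables over a finite domain, with a given initial value, that are accessed in the same way with constants in place of registers.

**TSO Semantics.** A store is appended to the FIFO buffer of its thread. At any time, the oldest store of a buffer may update the memory. A load returns the newest store to its variable in the thread's own buffer, or the value in memory if there is none. Fences and $\mathsf{arw}$ need an empty buffer, and $\mathsf{arw}$ acts directly on the memory.

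**Snapshot Semantics.** A *snapshot* assigns values to all flags and data variables. A configuration consists of the thread states, the register values, and a nonempty list $B_t$ of snapshots for each thread $t$. All lists end in the same snapshot $M$, the current memory. Initially, each list contains only the initial memory. Thread $t$ accesses memory as follows.

- A *store* of $v$ to $x$ sets $x$ to $v$ in every entry of $B_t$, and appends $M[x\leftarrow v]$ to every list.
- An *ordered load* picks an entry of $B_t$, reads from it, and deletes all earlier entries.
- An *unordered load* picks an entry of $B_t$ and reads from it.
- A *fence* deletes all entries of $B_t$ except the last.
- An $\mathsf{arw}$ tests $M(x)$, stores, and fences, in one step.

**Lemma 1.** *If all loads are ordered, the snapshot semantics and TSO reach the same states.*

The proof is in Appendix A.

**The Model uTSO.** We define uTSO as the snapshot semantics in which loads of flags are ordered and loads of data variables are unordered. For example, let one thread store $d$ and then $e$ to $x$, and finally raise a flag. Under uTSO, but not under TSO, another thread may load $e$ and then $d$. Once it has seen the flag, it can only load $e$ in either model.

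Keeping more entries never disables a step. By Lemma 1, every state reachable under TSO is therefore reachable under uTSO. The two models agree on programs that use only flags.

**The Reachability Problem.** The problem $\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ asks whether a given program can bring a given thread to a given state $q_{\mathit{final}}$.

As in [4], gaps can be eliminated. Replace $\mathbb N$ by $\mathbb Q_{\ge0}$ and $\mathbb R$ by $\mathbb Q$. Replace $\le_0$ by $\le$, and every other gap relation by $<$. A run uses finitely many values, so an increasing map that fixes $0$ turns an old run into a new one. Conversely, multiplication by a suitable positive integer makes all values of a new run integers, with gaps exceeding every constant of the program. Sections 5 and 6 therefore work over these dense domains, without gaps.

**Complexity Classes.** We use the fast-growing classes $\mathbf F_\beta$ of [20] and their standard reductions. The class $\mathbf F_\omega$ is Ackermann, and $\mathbf F_{\omega^\omega}$ is hyper-Ackermann. The *norm* of an ordinal is the largest coefficient in its hereditary Cantor normal form.

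**Fact 2** ([19, Thm. 3.3], [20, Sects. 4 and 5])**.** *Fix $\omega\le\beta<\varepsilon_0$ and an increasing polynomial $g$ with $g(x)>x$. Let $L(n)$ be the greatest length of a strictly decreasing sequence of ordinals below $\omega^\beta$ whose $j$-th member has norm at most $g^j(n)$. Let $p$ be primitive recursive. A problem is in $\mathbf F_\beta$ if an instance of size $m$, given with any number $\ell\ge L(p(m))$, can be decided in time elementary in $m+\ell$.*

## 4 State Reachability with Read-Read Coherence

For this section, a memory model is any set of executions. An *execution* consists of a finite path of each thread from its initial state, consistent with assignments and guards, and a source for each load. The source is a store of the loaded value to the same variable, or the initial value. We assume no causality condition.

A model is *read-read coherent* if the following holds in all its executions. When only one thread stores to a variable, the sources of successive loads of it by any other thread are nondecreasing in the writer's program order, with the initial value first.

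**Theorem 3.** *Let a read-read coherent model contain all TSO executions. Then $\mathtt{Reach}[\mathtt D,\{=,\neq\}]$ is undecidable under it, already for two threads, two variables, and no fences or $\mathsf{arw}$.*

The theorem covers PSO and strong and weak release/acquire, which are decidable for finite data. We prove it by simulating a deterministic Turing machine with a one-way infinite, initially blank tape.

**The Channel.** Thread $t$ stores to $x$ and loads from $y$. The relay thread $s$ repeats $\mathsf{rd}(x,r);\mathsf{wt}(y,r)$. Thread $t$ checks that each value it loads differs from $0$ and from the previous one. By read-read coherence for $x$ and $y$, the sequence loaded by $t$ is a subword of the sequence stored by $t$.

**Blocks.** Thread $t$ first picks distinct nonzero constants for the letters of machine configurations and for three markers $\vdash,\dashv,\#$. All other nonzero values are *names*. A *block* for the word $a_1\cdots a_n$ is a sequence
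$$(e_1\,a_1\,e_0)\,(e_2\,a_2\,e_1)\cdots(e_n\,a_n\,e_{n-1}),$$
where $e_0={\vdash}$, $e_n={\dashv}$, and $e_1,\dots,e_{n-1}$ are names. It is *proper* if these names are distinct. Finitely many registers suffice to check that a sequence is a block.

**Lemma 4.** *A block that is a subword of a proper block equals it.*

*Proof.* Write the proper block as above. We show by induction that the $i$-th triple of the subword occupies positions $3i-2,3i-1,3i$. It lies after position $3i-3$, and its last entry is $e_{i-1}$. The only occurrence of $e_{i-1}$ after position $3i-3$ is at $3i$, which proves the claim. Both blocks end with the first triple that begins with $\dashv$. ∎

**The Simulation.** Thread $t$ stores a proper block for the initial configuration, followed by $\#$. It then repeats the following phase. It picks a name $e$ and loads a block followed by $\#$, checking that every name in the block differs from $e$. Meanwhile, it stores a block for the successor configuration, extended by one blank cell, followed by $\#$. The new block uses the loaded names, followed by $e$. Each new letter depends on three adjacent old letters, so finitely many registers suffice.

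In a last phase, $t$ stores nothing and loads a block followed by $\#$. If the block describes a halting configuration, $t$ enters $q_{\mathit{final}}$ and stops.

*Proof of Theorem 3.* Suppose that $t$ reaches $q_{\mathit{final}}$. It has loaded $\#$ as often as it has stored it. Hence the $j$-th block loaded is a subword of the $j$-th block stored. If the latter is proper, the two are equal by Lemma 4, and the next block stored is proper too. By induction, the blocks describe the computation of the machine, which therefore halts.

Conversely, a halting computation is simulated under TSO as follows. Each store of $t$ updates the memory at once, and $s$ copies it into its own buffer. One store leaves the buffer of $s$ before each load of $t$. This is possible because each block is stored completely before it is loaded. ∎

**Corollary 5.** *Reachability with $\{=,\neq\}$ is undecidable in the snapshot semantics for programs with just one ordered load instruction on a data variable.*

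*Proof.* Keep the load of $s$ ordered. Make the loads of $t$ unordered and put a fence after each. Both threads still pick snapshots in chronological order, so the subword property holds. The TSO run above is still possible, because the buffer of $t$ is empty at these fences. ∎

## 5 State Reachability under uTSO

We now show that removing this last ordered load makes reachability decidable (Theorem 11). We begin with the lower bounds, which show how much information lifetimes can hold.

### 5.1 Lower Bound

Programs that use only flags are finite-state TSO programs, so their reachability problem is $\mathbf F_{\omega^\omega}$-hard [7,9].

For ordered data, we reduce from *Petri data nets* [18]. A marking of such a net is a finitely supported function $\mu$ that gives a number of tokens $\mu(P,d)$ for each place $P$ and each $d\in\mathbb Q_{>0}$. A transition chooses values $d_1<\dots<d_n$, then removes and adds prescribed numbers of tokens carrying these values. Deciding whether a given place can receive a token is $\mathbf F_{\omega^{\omega^\omega}}$-hard [15,20].

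A thread $t$ can create the initial marking and run the net if it can increment and decrement $\mu(P_0,d_0)$, for $d_0$ held in a register. Since additional tokens never disable a transition, the implementation may lose tokens, provided that some run loses none.

**The Relay.** We use flags $f,f'$ over $\{0,1\}^2$, initially $(0,1)$, and data variables $x_{P,b},x'_{P,b}$ for $b\in\{0,1\}$. A thread $s$ repeatedly does one of two things. It copies $f$ to $f'$, or it copies some $x_{P,b}$ to $x'_{P,b}$ and then stores $0$ to $x'_{P,b}$.

**Passes.** The $j$-th increment or decrement is performed by *pass* $j\ge1$. Let $\Delta(P_0,d_0)$ be $+1$ or $-1$ accordingly, and let $\Delta$ be $0$ elsewhere. A pass has two counters $i,o$, initially $0$, and maintains $|o-i|\le1$. The control state holds only $o-i$ and the parities of $j,i,o$. There are four actions:

- *out-tick:* increment $o$ and store $(j\bmod2,\ o\bmod2)$ to $f$;
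- *in-tick:* increment $i$, load $f'$, and require the value $((j-1)\bmod2,\ i\bmod2)$;
- *emit $(P,d)$:* store $d$ and then $0$ to $x_{P,\,j\bmod2}$;
- *fetch $(P,d)$:* load a value $d>0$ from $x'_{P,\,(j-1)\bmod2}$.

A pass opens with an out-tick and an in-tick. An increment then emits $(P_0,d_0)$. The pass continues with any sequence of ticks and fetches. Directly after fetching $(P,d)$, it may emit this pair if $o\le i+\Delta(P,d)$. A decrement may end only after it has fetched $(P_0,d_0)$.

The *segment* $(j,o)$ consists of the stores of $t$ from the $o$-th out-tick of pass $j$ up to, but excluding, the next out-tick. The initial values form segment $(0,1)$. Let $\mu_j(P,d)$ be the largest $o$ such that $(P,d)$ is emitted in segment $(j,o)$, or $0$ if there is none.

**Lemma 6.** *Every completed pass satisfies $\mu_j\le\mu_{j-1}+\Delta$. Every sequence of increments and decrements that keeps the marking nonnegative has a run in which equality always holds.*

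*Proof.* Trace each loaded value back to its segment. Flag loads are ordered, so in-ticks stem from nondecreasing segments.

By induction, the $i$-th in-tick of pass $j$ stems from a segment $(j-1,i')$ with $i'\ge i$. Indeed, its pass has the parity of $j-1$ and is at most $j$. If $j\ge2$, it is also at least $j-2$, because of the in-ticks of the previous pass. Moreover, consecutive in-ticks of a pass require different values, so they stem from different segments.

Both threads erase a nonzero datum with their very next store. A snapshot that shows such a datum therefore shows no later store of the same thread. A data load sees only snapshots from that of the preceding flag load onwards. Applying these two observations to the loads of $t$, and then to those of $s$, shows that a fetched pair stems from a segment no earlier than that of the latest in-tick. The index $b$ of its variable puts it in pass $j-1$.

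Thus a pair fetched after $i$ in-ticks satisfies $\mu_{j-1}(P,d)\ge i$. The condition on emits now gives the inequality. The compulsory fetch of a decrement ensures $\mu_{j-1}(P_0,d_0)\ge1$.

For the second claim, let $s$ copy every out-tick and every emitted value immediately. Let the $i$-th in-tick pick the first snapshot in which $f'$ stems from segment $(j-1,i)$. Then every pair with $\mu_{j-1}(P,d)\ge i$ can be fetched. Put $N=\max(1,\max\mu_{j-1})$. By induction, segment $(j-1,N)$ exists. Let $(i,o)$ run through
$$(1,1),(1,2),(2,2),\dots,(N,N+1)\quad\text{or}\quad(1,1),(2,1),(2,2),\dots,(N,N)$$
for an increment or a decrement, respectively. A decrement fetches $(P_0,d_0)$ at $(1,1)$. Each pair with $m=\mu_{j-1}(P,d)\ge1$ and $m+\Delta(P,d)\ge1$ is fetched and emitted at $(m,m+\Delta(P,d))$. This gives equality, and enough out-ticks for the next pass. ∎

The construction uses only $=$ and $<$. Hence $\mathtt{Reach}[\mathtt D,\{=,<\}]$ is $\mathbf F_{\omega^{\omega^\omega}}$-hard under uTSO, even for two threads without fences or $\mathsf{arw}$.

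### 5.2 Upper Bound

We treat two cases together. In the *order case*, a *renaming* is an increasing bijection of the domain that fixes $0$. In the *equality case*, where $\mathsf{Rl}\subseteq\{=,\neq\}$, it is any bijection that fixes $0$.

**Ordering the Configurations.** Let $u_t$ be the word obtained by restricting each entry of $B_t$ to the flags. We write $\gamma\preceq\gamma'$ if there are a renaming $\varphi$ and embeddings $h_t$ of $u_t$ into $u'_t$ such that:

1. The thread states and the flags of the current memory agree, and $\varphi$ maps the registers and the current data of $\gamma$ to those of $\gamma'$.
2. If entry $i$ of $B_t$ gives a data variable $x$ the value $d$, then some entry $i'\ge h_t(i)$ of $B'_t$ gives $x$ the value $\varphi(d)$.

This relation is a quasi-order.

**Lemma 7.** *If $\gamma\preceq\gamma'$ and $\gamma\to\delta$, then $\gamma'\to\delta'$ for some $\delta'\succeq\delta$.*

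*Proof.* We take the same transition and keep $\varphi$. Copies and guards are preserved by $\varphi$, and the choice of a value $d$ is matched by $\varphi(d)$.

A data load from entry $i$ is matched by the entry $i'$ of condition 2. Neither list changes. A flag load from entry $i$ is matched by entry $h_t(i)$. The images and witnesses of the surviving entries all lie at or after $h_t(i)$, so they survive too.

For a store, extend every embedding by mapping the new last entry to the new last entry. Overwriting a flag throughout $B_t$ and $B'_t$ leaves $h_t$ an embedding. Overwriting a data variable makes condition 2 hold for it with $i'=h_t(i)$.

After a fence, both lists of $t$ consist of the current memory, and condition 1 suffices. An $\mathsf{arw}$ is enabled by condition 1 and combines a store with a fence. ∎

An ordered data load would break this proof, since picking $i'>h_t(i)$ could delete entries that are needed later.

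**Profiles and Lifetimes.** Tag the letters of each $u_t$ with $t$, and concatenate these words into a word $u$ over a finite alphabet $\Gamma$. Let $k=|\mathcal T||\mathcal X|$. Each value $d$ that occurs in $\gamma$, and also $d=0$, has a *profile* $(\sigma,p_1,\dots,p_k)$.

- The label $\sigma$ comes from a finite set $\Sigma$. It records the thread states, the current flags, the registers and current variables that hold $d$, and whether $d=0$.
- The component $p_\ell$ for a pair $(t,x)$ is the position in $u$ of the last entry of $B_t$ with $x=d$, or $0$ if there is none. The prefix $u[1..p_\ell]$ is the corresponding *lifetime*.

We list the profiles in increasing order of their values, and use the following criterion.

> $(\star)$ Let $h$ embed $u$ into $u'$, and put $h(0)=0$. Suppose that an injection, increasing in the order case, sends each profile $(\sigma,\bar p)$ of $\gamma$ to a profile $(\sigma,\bar p')$ of $\gamma'$ with $h(p_\ell)\le p'_\ell$ for all $\ell$. Then $\gamma\preceq\gamma'$.

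Indeed, the injection defines a finite map on values that fixes $0$, and this map extends to a renaming. The labels give condition 1. The tags make $h$ restrict to embeddings $h_t$, and the inequalities give condition 2.

**Lemma 8.** *The relation $\preceq$ is a well-quasi-order.*

*Proof.* Replace each position in a profile by its lifetime. By Higman's lemma, applied twice, $\Gamma^*\times(\Sigma\times(\Gamma^*)^k)^*$ is well-quasi-ordered. Suppose that the word and profile list of $\gamma$ are below those of $\gamma'$ in this order. Let $h$ be the leftmost embedding of $u$ into $u'$. Then $u[1..p]\sqsubseteq u'[1..p']$ implies $h(p)\le p'$. So this one embedding serves all lifetimes, and $(\star)$ applies. ∎

**Short Runs.** A sequence $\delta_0,\delta_1,\dots$ is *bad* if $\delta_i\not\preceq\delta_j$ whenever $i<j$. It is *small* if each $\delta_j$ has at most $|\mathcal T|+j$ snapshots in total.

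**Lemma 9.** *If a shortest run to $q_{\mathit{final}}$ has $L$ steps, there is a small bad sequence $\delta_0,\dots,\delta_L$.*

*Proof.* The *distance* of a configuration is the least number of steps from it to $q_{\mathit{final}}$. By Lemma 7, a larger configuration has no larger distance.

For $j\le L$, take a configuration $\gamma_j$ of distance $j$ and a shortest run from it. Form $\delta_j$ by keeping only the last entry of each list and the entries picked by the loads of this run. The run is still possible from $\delta_j$, and $\delta_j\preceq\gamma_j$. So $\delta_j$ has distance exactly $j$. If $\delta_i\preceq\delta_j$, it follows that $j\le i$. ∎

This already gives decidability. Taken up to renaming of each member, the small bad sequences form a computable, finitely branching tree. The tree is finite by Lemma 8 and König's lemma, and its height bounds $L$. A run of $L$ steps uses at most $L$ nonzero values, which we may rename to integers between $-L$ and $L$. All such runs can be searched in elementary time.

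The precise complexity comes from the following bound, proved in Appendix B.

**Lemma 10.** *Let $\beta=\omega^{\omega^\omega}$ in the order case and $\beta=\omega^\omega$ in the equality case. There are a polynomial $g$ and an elementary function $p$ with the following property. Every small bad sequence of a program of size $m$ yields an equally long, strictly decreasing sequence of ordinals below $\omega^\beta$ whose $j$-th member has norm at most $g^j(p(m))$.*

**Theorem 11.** *Under uTSO, $\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ is decidable and belongs to $\mathbf F_{\omega^{\omega^\omega}}$. It is complete for this class if $\{=,<\}\subseteq\mathsf{Rl}$, and $\mathbf F_{\omega^\omega}$-complete if $\mathsf{Rl}=\{=,\neq\}$.*

*Proof.* The upper bounds follow from Lemmas 9 and 10, the search just described, and Fact 2. The lower bounds are in Section 5.1. ∎

## 6 State Reachability under the OCaml Memory Model

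We recall the operational model of [12]. All variables range over $\mathtt D$, and each is *atomic* or *nonatomic*. An atomic variable holds one value. A nonatomic variable holds a finite history of writes with distinct rational timestamps, initially one write of $0$.

We call the threads and the atomic variables *holders*. Each holder $h$ has a *frontier* $F_h$, which selects one write of each nonatomic variable. Writes are compared by timestamp, and $\sqcup$ denotes the pointwise maximum of frontiers. Thread $t$ accesses memory as follows.

- A nonatomic load of $x$ reads any write at or after $F_t(x)$. The frontier does not move.
- A nonatomic store adds a write at any unused timestamp after $F_t(x)$, and moves $F_t(x)$ to it.
- An atomic load of $a$ reads its value and sets $F_t$ to $F_t\sqcup F_a$.
- An atomic store sets the value of $a$, and sets both $F_t$ and $F_a$ to $F_t\sqcup F_a$.

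We allow $\mathsf{arw}$ on atomic variables, as a load and a store in one step. There is no separate fence.

### 6.1 Lower Bound

**Order.** State reachability for lossy channel systems with one channel is $\mathbf F_{\omega^\omega}$-hard [9]. For each letter $a$, take nonatomic variables $x_a,y_a$, and let a relay thread copy $x_a$ to $y_a$. The main thread $t$ has registers $\mathit{head}$ and $\mathit{tail}$.

To send $a$, it increases $\mathit{tail}$ and stores it to $x_a$. To receive $a$, it loads a value $d>\mathit{head}$ from $y_a$ and sets $\mathit{head}:=d$. The channel consists of the sent values above $\mathit{head}$, and skipped values are lost messages. Since $F_t(y_a)$ never moves, every value that the relay has copied stays readable. The program therefore reaches the same states as the channel system.

**Equality.** State reachability for counter machines with increments, blocking decrements and resets, but no zero tests, is $\mathbf F_\omega$-hard [22]. We first implement a set of nonzero values. It has its own helper thread, atomic variables $\mathit{in},\mathit{req}$, and a nonatomic variable $\mathit{out}$.

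The helper repeatedly does one of two things. It copies $\mathit{in}$ to $\mathit{out}$, or it observes $\mathit{req}\ne0$ and stores $0$ first to $\mathit{out}$ and then to $\mathit{req}$. Thread $t$ has three operations:

- *put:* store a nonzero value to $\mathit{in}$;
- *get:* load a nonzero value from $\mathit{out}$;
- *clear:* store $0$ to $\mathit{in}$, store a nonzero value to $\mathit{req}$, and observe $\mathit{req}=0$.

A clear moves $F_t(\mathit{out})$ to the helper's answering write of $0$, and nothing else moves it. Thus a get returns only values put since the last clear. If the helper copies promptly, it can return any of them.

Represent each counter by a set, and add one spare set. An increment puts an arbitrary nonzero value, and a reset clears the set. A decrement gets a value $d$ and copies any number of values different from $d$ to the spare set. It then clears the original set, copies any number of values back, and clears the spare set.

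The size of a set never exceeds the value of its counter, so a decrement succeeds only if the counter is positive. With fresh values and complete copying, the two are equal. Hence state reachability is preserved.

### 6.2 Upper Bound

A nonatomic store to $x$ is *tight* if it places its write immediately after $F_h(x)$ for some holder $h$.

**Lemma 12.** *Every reachable state is reachable using only tight nonatomic stores.*

*Proof.* We replay a run with the same writes and frontiers, replacing the order $<$ of each history by an order $<'$. The invariant is that $f\le w$ implies $f\le' w$, for every write $f$ selected by a frontier and every write $w$. Loads can then be repeated. The two orders agree on frontier writes, so atomic accesses have the same effect.

Suppose that $t$ adds a write $n$ to $x$. Let $f$ be the $<$-greatest frontier write below $n$ before this step. It exists and is at least $F_t(x)$. Put $n$ immediately after $f$ in $<'$. A frontier write $f_1<n$ satisfies $f_1\le f$, and so $f_1<'n$. A write $w>n$ satisfies $w>f$, hence $w>'f$, and so $w>'n$. The invariant is preserved. ∎

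**Abstracting the Histories.** The *type* of a write to $x$ records, for each holder $h$, whether the write is before, at, or after $F_h(x)$. An abstract configuration keeps the thread states, the registers, the atomic values, and for each $x$ the preorder of the holders by $F_h(x)$. It replaces the histories by the set $R$ of triples (variable, type, value) of their writes.

This information determines the tight steps exactly. A nonatomic load tests the presence of one triple. An atomic access copies components of types as the preorders dictate. Now consider a store by $t$ immediately after $F_h(x)$. An old write is before the new frontier of $t$ if it was at or before $F_h(x)$, and is after it otherwise. The old preorder determines the new preorder and the type of the new write.

**Theorem 13.** *Under the OCaml memory model, $\mathtt{Reach}[\mathtt D,\mathsf{Rl}]$ belongs to $\mathbf F_{\omega^\omega}$. It is complete for this class if $\mathsf{Rl}$ contains $<$, and $\mathbf F_\omega$-complete if $\mathsf{Rl}=\{=,\neq\}$.*

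*Proof.* Order abstract configurations by inclusion of $R$ and equality of the other components, up to renaming. A step tests at most one triple, adds at most one, and transforms types independently of $R$. Hence larger configurations match the steps of smaller ones, and a run of $j$ steps needs at most $j$ initial triples. As in Lemma 9, a shortest run of $L$ steps gives a bad sequence $\delta_0,\dots,\delta_L$ in which $\delta_j$ has at most $j$ triples.

Label $0$ and each occurring value $d$ by the thread states, the preorders, the registers and atomic variables holding $d$, the pairs (variable, type) that occur with $d$ in $R$, and whether $d=0$. The number of possible labels is elementary in the program size.

In the order case, listing the labels by increasing value gives a bad sequence of words under $\sqsubseteq$. In the equality case, counting the labels gives a bad sequence of vectors under the product order. Sizes grow linearly with $j$. The length function theorems for Higman's lemma [21] and Dickson's lemma [13] bound such sequences at levels $\omega^\omega$ and $\omega$, respectively. Exhaustive search therefore gives the upper bounds [20]. The lower bounds are in Section 6.1. ∎

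## 7 Conclusion

With infinite data and (dis)equality, read-read coherence makes reachability undecidable in every model at least as weak as TSO. Under TSO itself, relaxing the ordering of data loads suffices for decidability, and relaxing all but one of them does not. We determined the complexity of the relaxed model and of the OCaml model, both for equality and for ordered data.

In both decidable models, a load only returns stores that have already been executed. Decidability in the presence of load buffering is not addressed here. It would also be useful to know whether lifetimes can combine unordered data with other decidable synchronization mechanisms, such as strong release/acquire.

## A Proof of Lemma 1

We may assume that TSO runs end with empty buffers. In either semantics, number the stores and $\mathsf{arw}$ operations $1,\dots,N$ in the order in which they update the memory. Let $M_i$ be the memory after $i$ updates.

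At a given point of a thread's path, let $\mathit{val}(i,x)$ be the value of its latest store to $x$ if that store has a number greater than $i$, and $M_i(x)$ otherwise. Under TSO, a load executed after $i$ updates returns $\mathit{val}(i,x)$. In the snapshot semantics, the entries of $B_t$ correspond to an interval of indices, and the entry with index $i$ holds $\mathit{val}(i,\cdot)$.

Give each operation a *time*. An $\mathsf{arw}$ with number $\kappa$ has time $\kappa-1$. For any other operation, the time under TSO is the number of preceding updates. In the snapshot semantics, it is the index of the first entry of $B_t$ just after the operation. Runs of both semantics satisfy:

- **(a)** Along each thread, times are nondecreasing and numbers increase.
- **(b)** The time of a store is smaller than its number.
- **(c)** The time of a fence is at least the number of each earlier store of its thread. The time of any operation is at least the number of each earlier $\mathsf{arw}$ of its thread.
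- **(d)** A load of $x$ with time $i$ returns $\mathit{val}(i,x)$. An $\mathsf{arw}$ with number $\kappa$ finds its expected value in $M_{\kappa-1}$.

It remains to realize, in both semantics, any thread paths annotated in accordance with (a)–(d).

For TSO, take $i=0,\dots,N$ in turn. Execute the operations of time $i$ other than $\mathsf{arw}$ in program order, and then perform update $i+1$ if there is one. If this update is a store, it has been issued by (b), and is the oldest in its buffer by (a). If it is an $\mathsf{arw}$, it is the next operation of its thread and the buffer is empty, by (a) and (c). Fences find empty buffers by (c). All values are correct by (d).

For snapshots, perform the stores and $\mathsf{arw}$ operations in the order of their numbers. For any other operation, let $i$ be the maximum of its time and the numbers of the earlier updates of its thread. Execute it between updates $i$ and $i+1$. This can be done in program order, by (a) and (b). Let each load pick the entry whose index is its time. By (c), a fence is executed when the current index equals its time. Hence, by (a) and (c), no entry is deleted before a load needs it. Again, all values are correct by (d). ∎

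## B Proof of Lemma 10

We cover the configurations that can still extend a bad sequence by a finite list of *templates*. Each new member of the sequence lets us replace one template by templates of smaller ordinal rank. A template has a frame, which constrains the word $u$, and a pattern, which constrains the profiles. We write $\oplus$ for the natural sum of ordinals, and put $c=|\Gamma|+1$ and $K=ck$.

**Frames.** An *atom* is a letter of $\Gamma$, of degree $0$, or an expression $A^*$ with $A\subseteq\Gamma$, of degree $|A|$. A *frame* is a sequence of atoms $\Phi=E_1\cdots E_r$. Its weight is
$$w(\Phi)=\bigoplus_b\omega^{\deg E_b}<\omega^c.$$
A *placement* of $u$ in $\Phi$ is a factorization of $u$ whose $b$-th factor belongs to $E_b$. A position in the $b$-th factor has *height*
$$\omega^{\deg E_1}+\dots+\omega^{\deg E_b}<\omega^c,$$
where $+$ is the ordinary ordinal sum. Position $0$ has height $0$. Heights strictly increase with $b$.

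Replacing positions by heights turns the list of profiles into a word over $\Lambda=\Sigma\times(\omega^c)^k$, which we call the *shadow*. We order $\Lambda$ by equality on $\Sigma$ and by the ordinal order in each other component. A word $s$ over $\Lambda$ is *below* $s'$ if an injection on positions, increasing in the order case, maps each letter of $s$ to a letter of $s'$ that is at least as large.

**Zones.** Writing each ordinal by its $c$ coefficients identifies $\Lambda$ with $\Sigma\times\mathbb N^K$. The coefficientwise order is contained in the order of $\Lambda$. A *cell* is a subset obtained by fixing the label and some coefficients. Its dimension is the number of free coefficients.

A *zone* $Z$ is a downward-closed subset of $\Lambda$, together with a finite list of cells that cover it. Its rank is
$$\rho(Z)=\bigoplus_C\omega^{\dim C}<\omega^{K+1},$$
where $C$ ranges over the list.

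For $e\in Z$, let $Z/e$ be the set $\{e'\in Z\mid e\not\le e'\}$, with the following cover. Choose a cell containing $e$. Replace it by all cells obtained by fixing one of its free coefficients to a value smaller than that of $e$. These cover every element of the old cell that is not above $e$, and they have smaller dimension. Thus $\rho(Z/e)<\rho(Z)$.

**Patterns.** A *pattern* $\Pi$ is a concatenation of boxes $Z$ and $Z^*$, read as a regular expression over $\Lambda$. In the equality case, it has exactly one starred box and words are matched up to permutation. Lowering letters preserves membership in a pattern.

In the order case, the weight $w(\Pi)$ is the natural sum of $\omega^{\rho(Z)}$ over the unstarred boxes and of $\omega^{\omega^{K+1}+\rho(Z)}$ over the starred ones. In the equality case, the pattern $Z_1\cdots Z_rZ^*$ has weight
$$\omega^{K+1}\cdot\rho(Z)+\bigl(\rho(Z_1)\oplus\dots\oplus\rho(Z_r)\bigr).$$

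*Claim 1. For $s\in\Pi$, finitely many patterns of smaller weight cover all $s'\in\Pi$ such that $s$ is not below $s'$.*

Fix a distribution of $s$ over the boxes, and take one of $s'$. For some box, the part of $s$ is not below the part of $s'$. If the box is $Z$ and the part of $s$ is $e$, replace the box by $Z/e$. Otherwise, the box is $Z^*$ and the part of $s$ is $e_1\cdots e_l$ with $l\ge1$.

In the order case, greedy matching fails at some $e_j$. The part of $s'$ then lies in
$$(Z/e_1)^*\,Z\,(Z/e_2)^*\cdots Z\,(Z/e_j)^*,$$
and we substitute this expression for the box.

In the equality case, there is a $j$ such that fewer than $l$ letters of the part of $s'$ are above $e_j$. Otherwise, greedy matching would succeed. We substitute $(Z/e_j)^*$ together with the corresponding number of boxes $Z$. Each substitution lowers the weight, which proves the claim.

**Templates.** A *template* is a pair $(\Phi,\Pi)$, of rank $\omega^c\cdot w(\Pi)+w(\Phi)$. In both cases, this rank is below $\beta$. A configuration *fits* the template if its word has a placement in $\Phi$ whose shadow lies in $\Pi$.

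*Claim 2. Let $\gamma$ fit $(\Phi,\Pi)$. Finitely many templates of smaller rank cover all $\gamma'$ that fit $(\Phi,\Pi)$ and satisfy $\gamma\not\preceq\gamma'$.*

Fix a placement witnessing that $\gamma$ fits, and take one for $\gamma'$. Consider an atom $A^*$ whose factor in $\gamma$ is $a_1\cdots a_l$, and put $A_i=A\setminus\{a_i\}$. Its *expansion* and its *truncations* are
$$A_1^*a_1\cdots A_l^*a_l\,A^*\qquad\text{and}\qquad A_1^*a_1\cdots A_{j-1}^*a_{j-1}A_j^*\quad(1\le j\le l).$$
By greedy matching, a word of $A^*$ lies in the expansion if it has $a_1\cdots a_l$ as a subword, and lies in a truncation otherwise.

All atoms in these expressions, except the final $A^*$ of the expansion, have degree below $|A|$. The ordinary sum of their powers $\omega^{\deg E}$ is therefore $\omega^{|A|}$ for the expansion, and smaller for a truncation. Consequently, *neither replacement increases the height of any position*. In particular, shadows stay in $\Pi$.

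Suppose first that some factor of $\gamma$ is not a subword of the corresponding factor of $\gamma'$. The atom must be starred. Replace it by the appropriate truncation, obtaining a frame $\Phi'$ of smaller weight. Then $\gamma'$ fits $(\Phi',\Pi)$, which has smaller rank.

Otherwise, expand all starred atoms, obtaining a frame $\Phi^+$ that does not depend on $\gamma'$. Both words have placements in $\Phi^+$, with shadows $s,s'\in\Pi$. We place the word of $\gamma$ so that all its positions lie in letter atoms. Sending each position to the position of $\gamma'$ in the same atom defines an embedding $h$.

If a position $p'$ of $\gamma'$ is at least as high as a position $p\ge1$ of $\gamma$, it lies in the same atom or a later one. Hence $h(p)\le p'$. So if $s$ were below $s'$, criterion $(\star)$ would give $\gamma\preceq\gamma'$. Thus $s'$ lies in one of the patterns $\Pi'$ that Claim 1 provides for $s$, and $\gamma'$ fits $(\Phi^+,\Pi')$. This template has smaller rank, since $w(\Pi')<w(\Pi)$ and $w(\Phi^+)<\omega^c$. The claim follows.

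**The Decreasing Sequence.** Start with the single template $(\Gamma^*,\Lambda^*)$, where $\Lambda$ is covered by $|\Sigma|$ cells. We maintain that, after $j$ steps, every configuration above none of $\delta_0,\dots,\delta_{j-1}$ fits a template of the list. Since the sequence is bad, $\delta_j$ fits one of them. Replace that template according to Claim 2. The ordinal
$$\alpha_j=\bigoplus_{\Theta}\omega^{\operatorname{rank}(\Theta)}<\omega^\beta,$$
with $\Theta$ ranging over the list after $j$ steps, strictly decreases.

It remains to bound the norms. Let $n$ be an elementary function of $m$ that exceeds $m$, $|\Sigma|$, $c$ and $K$. Let $S_j$ be the size of the list after $j$ steps, with zones represented by their covers and numbers written in unary.

As the sequence is small, the word and the number of profiles of $\delta_j$ are polynomial in $n+j$. The new frames thus have size polynomial in $S_j+n+j$. Every coefficient of a height is at most the number of atoms. Hence the new zones, the new patterns, and the number of new templates are also polynomial in $S_j+n+j$, with polynomials independent of the program.

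Finally, each coefficient in $\alpha_j$ is bounded by a number of templates, atoms, boxes or cells, plus a term linear in $c+K$. Its norm is therefore $O(S_j+n)$. This gives the bound $g^j(p(m))$ for a fixed polynomial $g$ and an elementary function $p$. ∎
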